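# When Summable Step Sizes Suffice: A Hybrid Proximal-Point Method for Systems of Equilibrium Problems and Maximal Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen, Wan, Cho and Chang approximated the Bregman projection onto the common solution set of finitely many generalized mixed equilibrium problems and maximal monotone inclusions, using proximal steps bounded away from zero. We construct a different shrinking projection method which has the same strong limit and admits summable steps for two large classes of operators. We assume that a common solution exists, that the space is reflexive, and that the Legendre function is coercive, Fréchet differentiable and totally convex. If the domain of an operator has nonempty interior relative to a known closed affine subspace containing it, its positive steps $\lambda_n$ are arbitrary. If the domain is the whole space, they may be zero, so that no resolvent is needed. In a Hilbert space with the usual distance, $\sum\sqrt{\lambda_n}=\infty$ suffices for a subdifferential plus a locally bounded operator. For every other maximal monotone operator, $\sum\lambda_n=\infty$ suffices. In an infinite-dimensional Hilbert space, no deterministic resolvent method can weaken either series condition.

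**Key–Words:** Equilibrium problem, maximal monotone operator, Bregman projection, summable step sizes, level method, bilevel variational inequalities.

## 1 Introduction

Equilibrium problems give a common formulation of convex minimization, variational inequalities and saddle point problems [3]. They are often solved by means of resolvents, and a resolvent is usually easier to compute when its step size is small. It is therefore natural to ask how small the steps of a strongly convergent method may be.

Throughout, $E$ is a real reflexive Banach space with dual $E^*$, and $C\subseteq E$ is nonempty, closed and convex. Given $H_k:C\times C\to\mathbb R$, $A_k:C\to E^*$ and $\varphi_k:C\to(-\infty,+\infty]$, the system of generalized mixed equilibrium problems (SGMEP) asks for $x\in C$, with every $\varphi_k(x)$ finite, such that

$$H_k(x,y)+\langle A_kx,y-x\rangle+\varphi_k(y)-\varphi_k(x)\ge0\quad\forall y\in C,\ k=1,\dots,m. \tag{1}$$

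Its solution set is denoted by $\Omega$. When $H_k=0$, the $k$th problem is a mixed variational inequality. We look for a point of $\Omega$ which is also a zero of given maximal monotone operators $M_1,\dots,M_N:E\to2^{E^*}$.

For one operator with a zero in a Hilbert space, the proximal point algorithm converges weakly if $\liminf\lambda_n>0$ (Rockafellar [23]), or merely $\sum\lambda_n^2=\infty$ (Brézis and Lions [4]). Its weighted averages converge weakly if $\sum\lambda_n=\infty$ (Lions [16]). Güler showed that strong convergence can fail [11], and that an accelerated method for convex minimization converges in value if $\sum\sqrt{\lambda_n}=\infty$ [12]. Strong convergence can be forced by projections onto outer approximations of the solution set. This was done by Solodov and Svaiter [26] and Takahashi, Takeuchi and Kubota [27], and with Bregman distances by Bauschke and Combettes [2] and Reich and Sabach [20].

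Chen, Wan, Cho and Chang [7] studied the following scheme, with $x_1\in C_1=C$ (see Section 2 for the notation):

$$\begin{cases}
z_n=\mathrm{Res}^f_{\lambda_n^NM_N}\circ\cdots\circ\mathrm{Res}^f_{\lambda_n^1M_1}(x_n),\\
y_n=\nabla f^*(\alpha_n\nabla f(x_1)+(1-\alpha_n)\nabla f(z_n)),\\
u_n=\mathrm{Res}^f_{(H_m,A_m,\varphi_m)}\circ\cdots\circ\mathrm{Res}^f_{(H_1,A_1,\varphi_1)}(y_n),\\
C_{n+1}=\{z\in C_n:D_f(z,u_n)\le\alpha_nD_f(z,x_1)+(1-\alpha_n)D_f(z,x_n)\},\\
x_{n+1}=\mathrm{proj}^f_{C_{n+1}}x_1.
\end{cases}\tag{2}$$

Their main result [7, Theorem 24] gives strong convergence to the Bregman projection of $x_1$ onto the common solution set, assumed nonempty. It requires $\liminf_n\lambda_n^i>0$ and $\alpha_n\to0$. The coercive Legendre function $f$ must be bounded, uniformly Fréchet differentiable and totally convex on bounded sets. A positive lower bound on the steps is still assumed in [8, Theorem 5.3] and in the recent extensions to countable systems [28, 29]. Vanishing steps for a viscosity iteration, under conditions tying them to the viscosity weights, are considered in [30].

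The purpose of this paper is to reach the same limit with much smaller steps. We assume that a common solution exists and that the coercive Legendre function $f$ is Fréchet differentiable and totally convex at each point, with no uniformity. Each operator then needs only one of the following conditions (Theorem 10).

| Maximal monotone operator | Condition on its steps |
|---|---|
| domain with nonempty interior in its known closed affine hull | none |
| subdifferential plus a locally bounded operator ($E$ Hilbert, $f=\frac12\Vert\cdot\Vert^2$) | $\sum\sqrt{\lambda_n}=\infty$ |
| arbitrary | $\sum\lambda_n=\infty$ |

The first row includes every operator in finite dimensions. The second allows $\lambda_n=n^{-2}$. The third already covers all data admitted in [7, Theorem 24]. Theorem 13 shows that both series conditions are necessary, for their respective classes, for every deterministic resolvent method in an infinite-dimensional Hilbert space. The scheme (2) itself does not have these properties (Example 16), so we change the points at which the resolvents are evaluated.

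Several ingredients come from earlier work. The valid half-spaces are those of [26]. Shifting them by a level which is reduced in stages is the idea of the level methods of Lemaréchal, Nemirovskii and Nesterov [15]. A shift proportional to the norm of the normal vector occurs in Elzinga and Moore [10]. The averaging used for the second row is modelled on Güler [12] and Lan [14]. The lower bounds use the resisting oracle technique of Nemirovsky and Yudin [17].

## 2 Preliminaries

**Assumption 1** Each $A_k$ is continuous and monotone, and each $\varphi_k$ is proper, convex and lower semicontinuous. Each $H_k$ satisfies, for all $x,y,z\in C$:

(C1) $H_k(x,x)=0$;

(C2) $H_k(x,y)+H_k(y,x)\le0$;

(C3) $\limsup_{t\downarrow0}H_k(tz+(1-t)x,y)\le H_k(x,y)$;

(C4) $H_k(x,\cdot)$ is convex and lower semicontinuous.

**Definition 2** (see [6]) The *Bregman distance* of a differentiable convex function $f:E\to\mathbb R$ is
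$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle.$$
The function $f$ is *totally convex* if, for each $x\in E$, $D_f(y_n,x)\to0$ implies $y_n\to x$. It is *coercive* if $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.

**Assumption 3** $f:E\to\mathbb R$ is a coercive, Fréchet differentiable and totally convex Legendre function.

This assumption is in force from now on. It can be met in every reflexive space: take $f=\frac12\|\cdot\|^2$ for an equivalent norm which is locally uniformly convex together with its dual norm [9, Chapter VII].

**Remark 4** We use the following standard facts.

(1) The gradient $\nabla f$ is a strictly monotone bijection from $E$ onto $E^*$, with inverse $\nabla f^*$. It is norm-to-norm continuous [19], so $D_f$ is jointly continuous. Moreover,
$$D_f(x,z)=D_f(x,y)+D_f(y,z)+\langle\nabla f(y)-\nabla f(z),x-y\rangle. \tag{3}$$

(2) On a nonempty closed convex set $Q$, the function $D_f(\cdot,c)$ has a unique minimizer $v=\mathrm{proj}^f_Qc$. By [6, Corollary 4.4],
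$$D_f(w,v)+D_f(v,c)\le D_f(w,c)\quad\forall w\in Q. \tag{4}$$

(3) If $T$ is maximal monotone and $\lambda>0$, then $\nabla f+\lambda T$ is maximal monotone [22] and coercive, hence surjective. Thus $\mathrm{Res}^f_{\lambda T}=(\nabla f+\lambda T)^{-1}\circ\nabla f$ is single-valued and defined on $E$.

(4) A monotone operator on a Banach space is locally bounded at each interior point of its domain [19, Theorem 2.28].

**Lemma 5** *Let $p\in E$.*

*(1) If $D_f(p,z_n)\to0$, then $z_n\to p$.*

*(2) If $c_n\to p$ and $D_f(v_n,c_n)\to0$, then $v_n\to p$.*

**Proof:** (1) Since $D_f(p+h,z_n)\ge0$, identity (3) gives, for every $t>0$,
$$t\|\nabla f(z_n)-\nabla f(p)\|\le\sup_{\|h\|=t}D_f(p+h,p)+D_f(p,z_n).$$
The supremum is $o(t)$ as $t\downarrow0$, so $\nabla f(z_n)\to\nabla f(p)$. Also,
$$D_f(z_n,p)\le\|\nabla f(z_n)-\nabla f(p)\|\,\|z_n-p\|.$$
By coercivity $(z_n)$ is bounded. Hence $D_f(z_n,p)\to0$, and $z_n\to p$.

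(2) By coercivity $(v_n)$ is bounded. Therefore
$$D_f(v_n,p)=D_f(v_n,c_n)+D_f(c_n,p)+\langle\nabla f(c_n)-\nabla f(p),v_n-c_n\rangle\to0,$$
and $v_n\to p$. □

The next lemma is a known principle of shrinking projection methods; compare Kimura and Takahashi [13].

**Lemma 6** *Let $(Q_n)$ be a decreasing sequence of nonempty closed convex sets, and let $v_n=\mathrm{proj}^f_{Q_n}c$. If $D_f(v_n,c)\le\beta$ for all $n$, then $Q=\bigcap_nQ_n$ is nonempty, $v_n\to\mathrm{proj}^f_Qc$, and $\sum_nD_f(v_{n+1},v_n)\le\beta$.*

**Proof:** By (4), $D_f(v_{n+1},v_n)\le D_f(v_{n+1},c)-D_f(v_n,c)$. This bounds the series and shows that $D_f(v_n,c)$ converges. The sequence $(v_n)$ is bounded. Each weak cluster point $v$ lies in $Q$ and satisfies
$$D_f(v,c)\le\lim_nD_f(v_n,c)\le\inf_{w\in Q}D_f(w,c).$$
Thus $(v_n)$ converges weakly to $v=\mathrm{proj}^f_Qc$, and $D_f(v_n,c)\to D_f(v,c)$. By (3), $D_f(v_n,v)\to0$, so $v_n\to v$. □

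Following Aoyama, Kimura and Takahashi [1], we regard an equilibrium problem as an inclusion. Let $\Gamma_k(x,y)$ be the left-hand side of (1). For $x\in C$ with $\varphi_k(x)<\infty$, put
$$B_kx=\{a\in E^*:\Gamma_k(x,y)\ge\langle a,y-x\rangle\ \ \forall y\in C\},$$
and put $B_kx=\emptyset$ otherwise. The mapping $\mathrm{Res}^f_{(H_k,A_k,\varphi_k)}$ in (2) is $\mathrm{Res}^f_{B_k}$.

**Lemma 7** *Under Assumption 1, each $B_k$ is maximal monotone, and $\Omega=\bigcap_kB_k^{-1}(0)$.*

**Proof:** The formula for $\Omega$ is immediate, and $B_k$ is monotone because $\Gamma_k(x,y)+\Gamma_k(y,x)\le0$. By [7, Proposition 22], which rests on [21, Lemma 1], for each $x\in E$ there is $z\in C$ with
$$\Gamma_k(z,y)+\langle\nabla f(z)-\nabla f(x),y-z\rangle\ge0\quad\forall y\in C.$$
Thus $\nabla f+B_k$ is surjective. Let $(x,a)$ be monotonically related to the graph of $B_k$, and choose $z$ with $\nabla f(x)+a-\nabla f(z)\in B_kz$. Then $\langle\nabla f(z)-\nabla f(x),x-z\rangle\ge0$. Hence $z=x$ and $a\in B_kx$. □

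For a closed affine subspace $L$ and $a\in E^*$, let $|a|_L$ be the norm of the restriction of $a$ to the linear space $L-L$. The following proposition shows that the half-spaces generated near a point which is not a zero contain one fixed point with a uniform margin.

**Proposition 8** *Let $T$ be maximal monotone and $0\notin Tp$.*

*(1) There are $q\in E$, $\eta>0$ and a neighbourhood $W$ of $p$ such that $\langle a,z-q\rangle\ge\eta$ whenever $z\in W$ and $a\in Tz$.*

*(2) Suppose that $\mathrm{dom}\,T$ lies in a closed affine subspace $L$ and has nonempty interior relative to $L$. Then $q\in L$, $\eta>0$ and $W$ can be chosen so that $\langle a,z-q\rangle\ge\eta(1+|a|_L)$ for all such $z$ and $a$.*

**Proof:** (1) By maximality, there are $q_1\in\mathrm{dom}\,T$ and $b\in Tq_1$ with $\langle b,p-q_1\rangle>0$. Choose a ball $W$ about $p$ and $\gamma>0$ such that $\langle b,z-q_1\rangle\ge\gamma$ on $W$. By monotonicity,
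$$\langle a,z-q_1\rangle\ge\gamma\quad(z\in W,\ a\in Tz).$$

(2) Let $q_0$ be a relative interior point of $\mathrm{dom}\,T$, and put $Y=L-L$. Apply Remark 4(4) to the monotone operator $h\mapsto\{b|_Y:b\in T(q_0+h)\}$ on $Y$. We obtain $\rho>0$ and elements $b_h\in T(q_0+h)$, for $h\in Y$ with $\|h\|\le\rho$, such that $\sup_h|b_h|_L<\infty$.

If $z\in W$ and $a\in Tz$, then $z-q_0-h\in Y$. So there is a constant $\beta$, independent of $z$, $a$ and $h$, with
$$\langle a,z-q_0-h\rangle\ge\langle b_h,z-q_0-h\rangle\ge-\beta.$$
Taking the supremum of $\langle a,h\rangle$ gives $\langle a,z-q_0\rangle\ge\rho|a|_L-\beta$. For $q=(1-t)q_1+tq_0\in L$ with $0<t<1$, it follows that
$$\langle a,z-q\rangle\ge(1-t)\gamma-t\beta+t\rho|a|_L.$$
A sufficiently small $t$ gives the assertion. □

## 3 Main results

Let $(T_i)_{i\in I}$ be a finite or countable family of maximal monotone operators from $E$ to $2^{E^*}$, and put
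$$U=C\cap\bigcap_{i\in I}T_i^{-1}(0).$$
Each $T_i$ comes with prescribed steps $\lambda_n^i>0$ and is assigned one of the following types.

**(a)** $\mathrm{dom}\,T_i$ lies in a given closed affine subspace $L_i$ and has nonempty interior relative to $L_i$. The steps are arbitrary. If $\mathrm{dom}\,T_i=E$, we also allow $\lambda_n^i=0$.

**(b)** $E$ is a Hilbert space, $f=\frac12\|\cdot\|^2$, and $T_i=\partial g+G$. Here $g$ is proper, convex and lower semicontinuous, and $G:E\to2^E$ maps some neighbourhood of each point of $E$ into a bounded set (empty values are allowed). The steps satisfy $\sum_n\sqrt{\lambda_n^i}=\infty$.

**(c)** $T_i$ is arbitrary, and $\sum_n\lambda_n^i=\infty$.

For type (a), put $|a|_i=|a|_{L_i}$. For types (b) and (c), put $L_i=E$ and $|a|_i=0$. Fix a sequence $(i_s)$ in $I$ which takes every value infinitely often, and positive numbers $\varepsilon_s\to0$.

**Algorithm 9** *(Hybrid proximal-point method with level cuts)*

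*Step 1.* Take $x_1\in C$, and set $C_1=C$ and $n=s=1$.

*Step 2.* Open stage $s$: set $i=i_s$, $c_s=x_n$ and $Q_n=L_i$.

*Step 3.* Put $\lambda_n=\lambda_n^i$ and $v_n=\mathrm{proj}^f_{Q_n}c_s$. If $T_i$ has type (b) and $n$ is not the first iteration of the stage, put
$$y_n=\frac{z_{n-1}+\tau_nv_n}{1+\tau_n},\qquad\tau_n=\min\{1,\sqrt{\lambda_n}\}.$$
Otherwise put $y_n=v_n$. Find $z_n$ and $a_n\in T_iz_n$ with
$$\nabla f(y_n)=\nabla f(z_n)+\lambda_na_n. \tag{5}$$
Write $h_n(w)=\langle a_n,w-z_n\rangle$, and compute
$$\begin{aligned}
C_{n+1}&=\{w\in C_n\cap L_i:h_n(w)\le0\},\\
x_{n+1}&=\mathrm{proj}^f_{C_{n+1}}x_1,\\
Q_n^+&=\{w\in Q_n:h_n(w)\le-\varepsilon_s(1+|a_n|_i)\}.
\end{aligned}$$

*Step 4.* If some $w\in Q_n^+$ satisfies $D_f(w,c_s)\le1$, set $Q_{n+1}=Q_n^+$, increase $n$ by one and go to Step 3. Otherwise increase both $n$ and $s$ by one and go to Step 2.

For $\lambda_n>0$, equation (5) says that $z_n=\mathrm{Res}^f_{\lambda_nT_i}(y_n)$. For $\lambda_n=0$, it says that $z_n=y_n$ and that $a_n$ is any element of $T_iy_n$. The sets $Q_n$ need not contain a solution. They serve only to select the points $y_n$.

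**Theorem 10** *Let $E$ be a real reflexive Banach space, and let $f$ satisfy Assumption 3. Suppose that $U\ne\emptyset$ and that each maximal monotone operator $T_i$ has type (a), (b) or (c). Then Algorithm 9 is well defined, and $(x_n)$ converges strongly to $\mathrm{proj}^f_Ux_1$.*

**Proof:** By (3) and (5),
$$D_f(w,y_n)=D_f(w,z_n)+D_f(z_n,y_n)-\lambda_nh_n(w)\quad\forall w\in E. \tag{6}$$
We divide the argument into four claims.

**Claim I.** *The algorithm is well defined, and $x_n\to p:=\mathrm{proj}^f_{\bigcap_nC_n}x_1$.*

A point $u\in U$ belongs to every $L_i$, and $h_n(u)\le0$ by monotonicity. Hence $U\subseteq C_n$ for all $n$. The sets $C_n$ and $Q_n$ are closed and convex, and each $Q_n$ is nonempty by construction. Since $D_f(x_n,x_1)\le D_f(u,x_1)$, Lemma 6 applies. In particular,
$$h_n(p)\le0\quad\forall n. \tag{7}$$

**Claim II.** *Every stage ends.*

Suppose that stage $s$ never ends. Write $i=i_s$ and $\varepsilon=\varepsilon_s$, and consider only iterations of this stage. The sets $Q_n$ decrease and $D_f(v_n,c_s)\le1$. By Lemma 6,
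$$v_n\to v\in\bigcap_nQ_n,\qquad\sum_nD_f(v_{n+1},v_n)\le1. \tag{8}$$
Moreover,
$$h_n(v_{n+1})\le-\varepsilon(1+|a_n|_i). \tag{9}$$

*Type (a).* Here $y_n=v_n$. We have $h_n(v_n)\ge0$: for $\lambda_n>0$ this follows from (5) and the monotonicity of $\nabla f$, and for $\lambda_n=0$ from $z_n=v_n$. Since $v_n,v_{n+1}\in L_i$, inequality (9) gives
$$|a_n|_i\,\|v_n-v_{n+1}\|\ge h_n(v_n)-h_n(v_{n+1})\ge\varepsilon(1+|a_n|_i).$$
So $\|v_n-v_{n+1}\|\ge\varepsilon$ for all $n$, contrary to (8).

*Type (b).* Since $h_n(v)\le0$, identity (6) gives, after the first iteration of the stage,
$$\|z_n-v\|\le\|y_n-v\|\le\frac{\|z_{n-1}-v\|+\tau_n\|v_n-v\|}{1+\tau_n}.$$
As $\sum\tau_n/(1+\tau_n)=\infty$ and $v_n\to v$, it follows that $z_n\to v$ and $y_n\to v$. In particular,
$$d_n:=\lambda_n\|a_n\|=\|y_n-z_n\|\to0.$$

Choose $e_n\in Gz_n$ with $a_n-e_n\in\partial g(z_n)$. Local boundedness of $G$ at $v$ gives $\beta>0$ with $\|e_n\|\le\beta$ for all $n$. The definition of $y_n$ and (5) yield
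$$z_n-z_{n-1}=\tau_n(v_n-z_n)-(1+\tau_n)\lambda_na_n.$$
By (9) and $\tau_n^2\le\lambda_n$,
$$\tau_n\langle a_n,v_n-z_n\rangle\le-\varepsilon\tau_n+\tfrac12\lambda_n\|a_n\|^2+\tfrac12\|v_{n+1}-v_n\|^2.$$
Consequently,
$$\begin{aligned}
g(z_n)-g(z_{n-1})&\le\langle a_n-e_n,z_n-z_{n-1}\rangle\\
&\le-\varepsilon\tau_n+\tfrac12\|v_{n+1}-v_n\|^2+\beta\tau_n\|v_n-z_n\|+d_n\big(2\beta-\tfrac12\|a_n\|\big).
\end{aligned}$$

The last term is positive only if $\|a_n\|<4\beta$. In that case it is at most
$$2\beta\min\{d_n,\ (4\beta\lambda_nd_n)^{1/2}\}.$$
Using the first entry when $\lambda_n\ge1$ and the second when $\lambda_n<1$, we see that this bound is $o(\tau_n)$. Also $\|v_n-z_n\|\to0$. Hence, for all large $n$,
$$g(z_n)-g(z_{n-1})\le-\tfrac12\varepsilon\tau_n+\tfrac12\|v_{n+1}-v_n\|^2.$$
By (8), $g(z_n)\to-\infty$. This is impossible, because $\liminf g(z_n)\ge g(v)>-\infty$.

*Type (c).* Again $y_n=v_n$. By (6) and (9), $D_f(v_{n+1},v_n)\ge\varepsilon\lambda_n$. This contradicts (8), since $\sum_n\lambda_n^i=\infty$.

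**Claim III.** *$p\in U$.*

By Claim II there are infinitely many stages. Thus $c_s\to p$, and $p$ lies in $C$ and in every $L_i$. Suppose that $0\notin T_ip$ for some $i$. Proposition 8 provides $q\in L_i$, $\eta>0$ and a neighbourhood $W$ of $p$ such that
$$\langle a,q-z\rangle\le-\eta(1+|a|_i)\quad(z\in W,\ a\in T_iz). \tag{10}$$
By Lemma 5(1), there is $\delta>0$ with
$$W_0:=\{z:D_f(p,z)\le\delta\}\subseteq W.$$
The set $W_0$ is a neighbourhood of $p$. For type (b) it is a ball.

Put $w_s=p+(\varepsilon_s/\eta)(q-p)\in L_i$. Then $D_f(w_s,c_s)\to0$. By Lemma 5(2), we can fix a stage $s$ with $i_s=i$ so late that $\varepsilon_s\le\eta$, $D_f(w_s,c_s)\le1$, and
$$\{w:D_f(w,c_s)\le D_f(w_s,c_s)\}\subseteq W_0. \tag{11}$$

We show by induction that $z_n\in W_0$ and $w_s\in Q_n^+$ at every iteration of this stage. We have $w_s\in Q_n$, either because $Q_n=L_i$ or by the induction hypothesis. So $v_n\in W_0$ by (11). The point $y_n$ is either $v_n$ or, for type (b), a convex combination of $v_n$ and $z_{n-1}\in W_0$. Hence $y_n\in W_0$.

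By (6) and (7), $D_f(p,z_n)\le D_f(p,y_n)$, so $z_n\in W_0$. Now (7) and (10) give
$$h_n(w_s)=\Big(1-\frac{\varepsilon_s}{\eta}\Big)h_n(p)+\frac{\varepsilon_s}{\eta}h_n(q)\le-\varepsilon_s(1+|a_n|_i).$$
Thus $w_s\in Q_n^+$, which completes the induction.

The point $w_s$ therefore passes the test of Step 4 at every iteration, and stage $s$ never ends. This contradicts Claim II.

**Claim IV.** *$p=\mathrm{proj}^f_Ux_1$.*

The point $p$ belongs to $U$ and minimizes $D_f(\cdot,x_1)$ over $\bigcap_nC_n\supseteq U$. The claim follows, and with it the theorem. □

We now return to the problem of [7].

**Corollary 11** *Let Assumptions 1 and 3 hold, let $M_1,\dots,M_N$ be maximal monotone, and suppose that $U=\Omega\cap\bigcap_iM_i^{-1}(0)\ne\emptyset$. Suppose that each $M_i$, with its steps, has type (a), (b) or (c). Give $B_k$ steps $r_n^k>0$, and assume for each $k$ one of the following:*

*(1) $\varphi_k$ is real-valued and $C$ has nonempty interior relative to its closed affine hull;*

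*(2) $E$ is a Hilbert space, $f=\frac12\|\cdot\|^2$, $H_k=0$ and $\sum_n\sqrt{r_n^k}=\infty$;*

*(3) $\sum_nr_n^k=\infty$.*

*Then Algorithm 9, applied to $M_1,\dots,M_N,B_1,\dots,B_m$, converges strongly to $\mathrm{proj}^f_Ux_1$. If $\dim E<\infty$, all these operators may be assigned type (a), with the affine hulls of their domains, and the conclusion holds for arbitrary positive steps.*

**Proof:** In case (1), let $x$ be a relative interior point of $C$. The finite lower semicontinuous convex function $\Gamma_k(x,\cdot)$ is continuous at $x$ relative to the closed affine hull of $C$, so it has a subgradient there. By the Hahn–Banach theorem, $B_kx\ne\emptyset$. Hence $B_k$ has type (a).

In case (2), extend $\varphi_k$ by $+\infty$ outside $C$. Then $B_k=\partial\varphi_k+A_k$, and $A_k$ is continuous on the closed set $C$. Hence $B_k$ has type (b). Case (3) is type (c).

In finite dimensions, the domain of a maximal monotone operator contains the relative interior of its closure, which is convex [24, Theorem 12.41]. Now apply Lemma 7 and Theorem 10. □

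**Remark 12** (1) Under the hypotheses of [7, Theorem 24], Assumption 3 holds, $r_n^k=1$ and $\liminf_n\lambda_n^i>0$. So every operator has type (c).

(2) Let $E$ be a Hilbert space and $f=\frac12\|\cdot\|^2$. The proof of Claim II shows that a stage of type (a) has at most $1+2\varepsilon_s^{-2}$ iterations, whatever the steps and the dimension.

We next show that the conditions in (b) and (c) cannot be improved by changing the algorithm. Let $E$ be a Hilbert space, and fix steps $\lambda_n>0$. A *deterministic resolvent method* is any rule which, at time $n$, determines an output $x_n$ and a point $y_n$ from the earlier answers $z_1,\dots,z_{n-1}$, and then receives $z_n=(I+\lambda_nM)^{-1}y_n$. The rule may depend on the whole sequence $(\lambda_n)$.

**Theorem 13** *Let $E$ be an infinite-dimensional real Hilbert space, let $d\in\{1,2\}$, and suppose that $\sum_n\lambda_n^{1/d}<\infty$. For every deterministic resolvent method there is a densely defined, strongly monotone, maximal monotone operator $M$ such that $(x_n)$ does not converge, even weakly, to the unique zero of $M$. If $d=2$, then $M$ can be chosen to be a subdifferential.*

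**Proof:** We construct two operators with different zeros which give the method the same answers.

Put $\kappa_n=(1+1/\lambda_n)^{1/d}>1$. Since $\sum1/\kappa_n<\infty$, the Blaschke products
$$\Pi_n(\zeta)=\prod_{k\ge n}\frac{\kappa_k-\zeta}{\kappa_k+\zeta}$$
converge locally uniformly on $\mathrm{Re}\,\zeta\ge0$. There $|\Pi_n|\le1$ and $\Pi_n\to1$ pointwise. Moreover, $\Pi_1(1)\ne0$.

Let $X$ be the real space $L^2(\mathbb R)$. Let $\mathcal H$ consist of the functions in the Hardy space $H^2$ of the right half-plane which are real on $(0,\infty)$. For $y\in X$, put
$$y^\pm(\zeta)=\int_0^\infty e^{-\zeta t}y(\pm t)\,dt.$$
By the Paley–Wiener theorem [25, Theorem 19.2], $y\mapsto(y^+,y^-)$ is an isomorphism of $X$ onto $\mathcal H\times\mathcal H$. The subspaces
$$X_n=\{y\in X:y^+,y^-\in\Pi_n\mathcal H\}$$
are infinite-dimensional and increase with $n$. Their union is dense, because $\Pi_nF\to F$ for every $F\in\mathcal H$, by dominated convergence on the imaginary axis.

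Let $P(\zeta)=1+\zeta$ if $d=1$, and $P(\zeta)=1-\zeta^2$ if $d=2$. Define $b\in X_1$ by $b^+=0$ and $b^-(\zeta)=\Pi_1(\zeta)/(1+\zeta)$. Let $R$ be the isometry of $X$ which changes the sign of a function on $(0,\infty)$, so that $Rb=b$. Put
$$S_+z=P(d/dt)z-b\quad(z\in W^{d,2}(\mathbb R)),\qquad S_-=RS_+R.$$
Both operators are densely defined, maximal monotone and strongly monotone. For $d=2$, $S_+$ is the subdifferential of the function equal to $\frac12\int(z^2+z'^2)-\langle b,z\rangle$ on $W^{1,2}(\mathbb R)$ and to $+\infty$ elsewhere. So $S_-$ is then a subdifferential as well.

**Claim I.** *The zeros of $S_+$ and $S_-$ are different.*

The zero $u$ of $S_+$ is the convolution of $b$ with $e^{-t}1_{t>0}$ if $d=1$, and with $\frac12e^{-|t|}$ if $d=2$. Since $b$ vanishes on $(0,\infty)$,
$$u(t)=d^{-1}b^-(1)e^{-t}\ne0\quad(t>0).$$
The zero of $S_-$ is $Ru\ne u$.

**Claim II.** *The resolvents $(I+\lambda_nS_\pm)^{-1}$ agree on $X_n$ and map it into $X_{n+1}$.*

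Let $K_n=(P(d/dt)+1/\lambda_n)^{-1}$. For $y\in X_n$, the two resolvent values are $K_nw$ and $RK_nRw$, where $w=y/\lambda_n+b\in X_n$. Each element of $X_n$ is a sum of two elements of $X_n$ supported on the two half-lines. It therefore suffices to show that $K_n$ maps each such element to an element of $X_{n+1}$ supported on the same half-line.

Let $w\in X_n$ be supported on $\pm[0,\infty)$. The Fourier multiplier $K_n$ divides the boundary values of $w^\pm$ by $P(\pm\zeta)+1/\lambda_n$. This polynomial is $\kappa_n\pm\zeta$ if $d=1$, and $\kappa_n^2-\zeta^2$ if $d=2$. Now
$$\frac{\Pi_n(\zeta)}{\kappa_n-\zeta}=\frac{\Pi_{n+1}(\zeta)}{\kappa_n+\zeta},$$
and $1/(\kappa_n+\zeta)$ is bounded and analytic on the right half-plane. So the quotient belongs to $\Pi_{n+1}\mathcal H$ in every case. The claim follows from the Paley–Wiener theorem.

**Claim III.** *There are copies of $S_+$ and $S_-$ in $E$ which the method cannot distinguish.*

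Choose $\xi_n\in X_n$ with dense linear span in $X$. We construct increasing finite-dimensional subspaces $F_n\subset E$ and successive extensions of a linear isometry $\Phi$ with $\Phi(F_n)\subseteq X_n$. Start with $F_1=\{0\}$.

When the method chooses $y_n$, extend $\Phi$ isometrically to $\mathrm{span}(F_n,y_n)$, with values in $X_n$. This is possible because $X_n$ is infinite-dimensional. Let $\chi_n\in X_{n+1}$ be the common value of $(I+\lambda_nS_\pm)^{-1}\Phi y_n$. Since $E$ is infinite-dimensional, $\Phi$ extends further to a finite-dimensional space $F_{n+1}$ whose image is spanned by the previous image, $\chi_n$ and $\xi_n$. This image lies in $X_{n+1}$. Give the answer $z_n=\Phi^{-1}\chi_n$.

In the limit, $\Phi$ extends to a unitary map of $F=\overline{\bigcup_nF_n}$ onto $X$. On $E=F\oplus F^\perp$, define
$$M_\pm=(\Phi^{-1}S_\pm\Phi)\oplus I.$$
Both operators have the structural properties in the statement, and $(I+\lambda_nM_\pm)^{-1}y_n=z_n$ for every $n$. They therefore produce the same sequence $(x_n)$. By Claim I, it fails to converge weakly to the zero of at least one of them. □

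Theorems 10 and 13 give the following exact statement.

**Corollary 14** *Fix positive steps $(\lambda_n)$ and an infinite-dimensional real Hilbert space. There is a deterministic resolvent method which converges strongly to a zero of every maximal monotone operator having one if and only if $\sum\lambda_n=\infty$. For the class of subdifferentials, the corresponding condition is $\sum\sqrt{\lambda_n}=\infty$.*

Theorem 13 also shows that the interior condition in (a) cannot be replaced by density of the domain in $L_i$. The square-root condition in (b) is proved here only in Hilbert spaces.

## 4 Applications

Let $V:E\to E^*$ be continuous and monotone, and let $g:E\to\mathbb R$ be convex and lower semicontinuous. The bilevel variational inequality (BVI) of [7, Section 4] asks for a minimizer $x$ of $g$ such that
$$\langle V(x),y-x\rangle\ge0\quad\forall y\in E.$$
Its solution set is $K=(\partial g)^{-1}(0)\cap V^{-1}(0)$. The method of [7, Theorem 27] evaluates the resolvents of both $\partial g$ and $V$. Neither is needed.

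**Theorem 15** *Let $f$ satisfy Assumption 3, and suppose that $K\ne\emptyset$. Run Algorithm 9 with $C=E$, $T_1=\partial g$ and $T_2=V$, both of type (a), and with all steps equal to zero. Thus $z_n=v_n$, and $a_n$ is an arbitrary subgradient of $g$ at $v_n$ or the value $V(v_n)$, according to the stage. Then $(x_n)$ converges strongly to $\mathrm{proj}^f_Kx_1$.*

**Proof:** The function $g$ is continuous, so $\partial g$ is maximal monotone with domain $E$. The same is true of the continuous monotone mapping $V$. Apply Theorem 10. □

Resolvent-free strongly convergent schemes for one monotone operator in a Hilbert space go back to Bruck [5] and Nevanlinna [18]. Theorem 15 applies in every reflexive space. It assumes neither Lipschitz continuity nor boundedness of the operators on bounded sets.

The last example shows why the scheme (2) had to be changed.

**Example 16** Let $E=\mathbb R^2$, $f=\frac12\|\cdot\|^2$, $C=\mathbb R\times\{0\}$ and $N=m=1$. Take $H_1$, $A_1$ and $\varphi_1$ equal to zero, and let $M_1$ be the rotation through a right angle. Then $U=\{0\}$.

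Run (2) from $x_1=(1,0)$ with $\alpha_n=0$. If $x_n=(t_n,0)$, then $u_n=(t_n/(1+\lambda_n^2),0)$, and $x_{n+1}$ is the midpoint of $x_n$ and $u_n$. Hence
$$t_{n+1}=\prod_{k=1}^n\Big(1-\frac{\lambda_k^2}{2(1+\lambda_k^2)}\Big).$$
Already for $\lambda_n=1/n$, the limit is positive and is not a solution. By Corollary 11, Algorithm 9 converges to $0$ for every positive sequence of steps, including $\lambda_n=2^{-n}$.
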